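# The Price of Many Classes in Estimating the Bayes Error Rate from Noisy Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error rate is the smallest error that a classifier can attain on a given task. Clean soft labels allow it to be estimated at the rate $n^{-1/2}$ for any number of classes $M$. For labels with additive noise, Jeong, Cardone and Dytso (2023) proved that a denoising estimator is consistent if the feature space is finite and the noise has zero mean, and they left the convergence rate open. For noise with i.i.d. components, we remove both conditions with an estimator that uses neither the features nor the noise distribution. If the noise has a bounded moment of any positive order and at most $\tau$ samples are outliers, we show that the minimax error over arbitrary feature spaces is of order
$$\min\left\{1,\ \frac{\ln\ln N}{\ln N}+\Big(\frac{\ln M}{\ln N}\Big)^2\right\},\qquad N=\frac{n}{\tau+1},$$
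uniformly in $M$, and that our estimator attains it. For a feature space of cardinality $S$ and no outliers, we also prove that uniformly consistent estimation is possible if and only if $\min\{S\ln M/n,\ \ln M/\ln n\}\to0$.

## 1 Introduction

A classifier is usually judged by comparing its test error with that of its competitors. This comparison does not tell us how much of the remaining error can be removed. The answer is given by the Bayes error rate (BER), which depends on the unknown data distribution and must itself be estimated.

Soft labels, that is, vectors of posterior class probabilities, make this estimation simple. Extending the binary estimator of Ishida et al. [10], Jeong, Cardone and Dytso [11, Theorem 1] showed that the sample mean of one minus the largest label entry converges to the BER at the rate $n^{-1/2}$, for any feature space and any number of classes.

Additive label noise makes that estimator inconsistent. The remedy in [11, Theorem 3] averages the labels that share a feature. It is consistent for a finite feature space and zero-mean noise, and asymptotically unbiased if the noise is also bounded. No rate for the BER estimate is given, and the method offers no correction when every feature appears once. The dependence of the rate on the feature space is posed as an open problem in [11, Section 6]. Appendix A reviews subsequent and related work.

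In this paper, we show that the BER can be recovered in this additive noise model without repeated features, and we determine the optimal accuracy. Unlike in the noiseless case, the number of classes matters greatly. Over arbitrary feature spaces, the number of samples needed for a small error $\varepsilon$ is
$$n=M^{\Theta(1/\sqrt\varepsilon)}\,(1/\varepsilon)^{\Theta(1/\varepsilon)}.\tag{1}$$

**Contributions.** In Section 3, we approximate the largest entry of a soft label within $\varepsilon$ by a polynomial of degree $O(1/\varepsilon)$ whose monomials each involve only $O(1/\sqrt\varepsilon)$ classes. In Section 4.1, we use this polynomial to build a BER estimator that is consistent for every noise distribution and every feature space, and that tolerates outliers and shuffled labels. In Section 4.2, we prove that its rate is optimal jointly in the sample size, the number of classes and the number of outliers. In Section 4.3, we characterize when a finite feature space permits uniformly consistent estimation. Section 5 discusses limitations and open questions.

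**Notation.** Vectors are in bold, $[M]:=\{1,\dots,M\}$, $\mathbf e_j$ is the $j$-th standard basis vector, $\mathbf 1$ is the all-one vector, and $\iota:=\sqrt{-1}$. We write $\Delta_M$ for the probability simplex, $\mathcal T_M:=\{\mathbf y\in[0,1]^M:\sum_jy_j\le1\}$, and $\max(\mathbf y):=\max_jy_j$. The total variation distance is $\mathrm{TV}$, and $\mathrm{Log}$ is the principal logarithm. The positive constants $c,C,N_0$ may change from line to line. They never depend on $n$, $M$, $S$ or $\tau$.

## 2 Problem formulation

Consider a task with $M\ge2$ classes and a feature $\mathbf X$ in an arbitrary measurable space $\mathcal X$. The soft label $\mathbf Y=\mathbf y(\mathbf X)\in\Delta_M$ is the vector of posterior class probabilities given $\mathbf X$.

**Definition 1** (Bayes error rate). The BER is $P_e=1-\mathbb E[\max(\mathbf Y)]$.

We use the additive noise model of [11, Section 4.1], without the zero-mean condition and with outliers.

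**Definition 2** (Noisy dataset). Let $\tilde{\mathbf Y}=\mathbf Y+\mathbf Z$, where $\mathbf Z$ is independent of $\mathbf X$ and has i.i.d. components with an unknown distribution $P_Z$. Draw $n$ independent copies of $(\mathbf X,\tilde{\mathbf Y})$. A possibly randomized adversary inspects them and replaces at most $\tau$ of them arbitrarily. The result is $\tilde{\mathcal D}=\{(\mathbf x_i,\tilde{\mathbf y}_i)\}_{i=1}^n$.

The integer $\tau\ge0$ is a known outlier budget. Throughout, we assume that $N:=n/(\tau+1)\ge16$, and we let
$$\rho(N,M):=\frac{\ln\ln N}{\ln N}+\Big(\frac{\ln M}{\ln N}\Big)^2.\tag{2}$$
For finite-sample statements, we fix $\alpha\in(0,1]$ and $\sigma>0$, and we let $\mathcal Z_{\alpha,\sigma}$ be the set of noise distributions with $\mathbb E|Z|^\alpha\le\sigma^\alpha$. This set contains $\mathcal N(0,\sigma^2)$. For $\alpha<1$, it also contains distributions that have no mean.

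**Definition 3** (Minimax risk). For $S\in\mathbb N\cup\{\infty\}$, let
$$\mathcal R(n,M,S,\tau)=\inf_\psi\sup\mathbb E|\psi(\tilde{\mathcal D})-P_e|.\tag{3}$$
The supremum is over all feature distributions and posteriors on a feature space of cardinality $S$, all $P_Z\in\mathcal Z_{\alpha,\sigma}$, and all adversaries. We write $\mathcal R_{P_Z}$ when the noise distribution is fixed and known.

## 3 BER approximation with soft labels

Moments of $\mathbf Y$ can be recovered from noisy labels, so we seek a polynomial approximation of $\max(\mathbf y)$. Its degree governs how much the noise is amplified. When $M$ is large, a second quantity matters, because there are about $M^r$ ways to choose $r$ classes.

**Definition 4** (Width). The width of a polynomial is the largest number of distinct variables in any of its monomials.

The following theorem (proof in Appendix B.1) controls degree and width simultaneously.

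**Theorem 1.** *There is an absolute integer $A\ge12$ such that, for all integers $k\ge1$ and $M\ge2$, some symmetric polynomial $p_k$ in $M$ variables has the following properties:*

1. (Accuracy): *$0\le p_k(\mathbf y)\le1$ and $|p_k(\mathbf y)-\max(\mathbf y)|\le k^{-2}$ for all $\mathbf y\in\mathcal T_M$;*
2. (Degree): *its total degree is at most $d_k:=Ak^2$;*
3. (Width): *its width is at most $r_k:=Ak$;*
4. (Coefficients): *its coefficients are at most $(2d_k^3)^{d_k}$ in absolute value.*

The width is only of the order of the square root of the degree. This is the reason for the square in (2). With the degree bound alone, our argument would give $\ln M/\ln N$ in its place.

## 4 BER estimation with noisy labels

### 4.1 Additive noise with an unknown distribution

Since a clean label sums to one, $\sum_j\tilde Y_j-1$ is pure noise. Its dependence on a single entry of $\tilde{\mathbf Y}$ reveals the characteristic function $\varphi$ of $P_Z$ near the origin. Specifically,
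$$g(s,v):=\frac1M\sum_{j=1}^M\mathbb E\Big[e^{\iota s\tilde Y_j+\iota v(\sum_l\tilde Y_l-1)}\Big]=\bar\varphi(s)\,\varphi(s+v)\,\varphi(v)^{M-1},\tag{4}$$
where $\bar\varphi(s):=\frac1M\sum_j\mathbb E[e^{\iota sY_j}]$. The unknown factor $\bar\varphi(s)$ cancels in $g(s,v)/g(s,0)$. This is a finite-difference version of Kotlarski's device for repeated measurements [13, 15], in which the simplex constraint replaces the second measurement.

We use the empirical quantities
$$\hat\Phi(\boldsymbol\omega)=\frac1n\sum_{i=1}^ne^{\iota\langle\boldsymbol\omega,\tilde{\mathbf y}_i\rangle},\qquad \hat g(s,v)=\frac{e^{-\iota v}}M\sum_{j=1}^M\hat\Phi(s\mathbf e_j+v\mathbf 1).$$
Let $\mathcal L(z)$ be the principal logarithm of the projection of $z$ onto the disc $\{|z-1|\le1/2\}$. The map $\mathcal L$ is $2$-Lipschitz on $\mathbb C$.

**Definition 5** (Self-calibrating estimator). Let $k$ be the largest positive integer such that
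$$\Gamma_k:=d_k^{10d_k}M^{r_k}\le N^{1/8}.\tag{5}$$
If there is none, set $k=0$ and $\psi_{\rm SC}=1/2$. Otherwise, let $d=d_k$, $r=r_k$, $h=d^{-2}$ and $q=\lceil N^{1/8}\rceil$. Expand
$$F(\mathbf y):=p_k\Big(\frac{\sin hy_1}h,\dots,\frac{\sin hy_M}h\Big)=\sum_{\mathbf a\in\Lambda}b_{\mathbf a}e^{\iota h\langle\mathbf a,\mathbf y\rangle},\tag{6}$$
where $\Lambda$ consists of the vectors in $\{-d,\dots,d\}^M$ with at most $r$ nonzero entries. For real $u$, put $v=u/q$ and
$$\hat\kappa(u)=\sum_{l=0}^{q-1}\Big[\mathcal L(\hat g(lv,v))-\mathcal L(\hat g(lv,0))-\tfrac{M-1}M\mathcal L(\hat g(0,v))\Big].\tag{7}$$
Then, $\psi_{\rm SC}(\tilde{\mathcal D})$ is the projection onto $[0,1]$ of
$$1-\mathrm{Re}\sum_{\mathbf a\in\Lambda}b_{\mathbf a}\,\hat\Phi(h\mathbf a)\exp\Big(-\sum_{j:a_j\ne0}\hat\kappa(ha_j)\Big).\tag{8}$$

The estimator does not use the features, $P_Z$, $\alpha$ or $\sigma$. Our main theorem (proof in Appendix B.2) gives its guarantees.

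**Theorem 2.** *For any feature space, $\psi_{\rm SC}$ has the following properties:*

1. (Consistency): *Fix the classification task and any noise distribution $P_Z$. If $n\to\infty$ and $\tau=o(n)$, then almost surely*
$$\limsup_{n\to\infty}\frac{\ln N}{\ln\ln N}\,|\psi_{\rm SC}-P_e|\le C_0,$$
*where $C_0$ is an absolute constant;*
2. (Asymptotic unbiasedness): *Under the same conditions, $\mathbb E|\psi_{\rm SC}-P_e|\to0$;*
3. (Convergence rate): *If $P_Z\in\mathcal Z_{\alpha,\sigma}$, then for all $n,M,\tau$ and some $C=C(\alpha,\sigma)$,*
$$|\psi_{\rm SC}-P_e|\le C\rho(N,M)\tag{9}$$
*holds with probability at least $1-4n^{1/4}e^{-n^{1/4}}$, and also in expectation;*
4. (Invariance): *$\psi_{\rm SC}$ is unchanged if the entries of each label are permuted arbitrarily.*

For noise with i.i.d. components, the first two properties give the consistency and asymptotic unbiasedness of [11, Theorem 3] without a finite feature space, a zero mean, or a bounded support. The third property supplies a rate. For fixed $\gamma>0$, this rate changes by only a constant factor in the presence of $n^{1-\gamma}$ adversarial outliers.

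**Remark 1.** The assumption on the components of $\mathbf Z$ cannot simply be dropped. A one-hot label is a soft label plus zero-mean noise whose components depend on each other and on $\mathbf Y$. Without features, such labels reveal only the class priors. They are covered by the feature-based method in [11, Section 4.2], but not by Theorem 2.

### 4.2 Optimality of $\psi_{\rm SC}$

The next theorem (proof in Appendix B.4) shows that (9) cannot be improved, even by an estimator that sees the features and knows the noise distribution.

**Theorem 3.** *Let $S\ge4n^2$ and $N\ge N_0$.*

1. (Minimax rate): *With $c,C,N_0$ depending only on $(\alpha,\sigma)$, for all $M\ge2$,*
$$c\min\{1,\rho(N,M)\}\le\mathcal R_{\mathcal N(0,\sigma^2)}(n,M,S,\tau)\le\mathcal R(n,M,S,\tau)\le C\min\{1,\rho(N,M)\};\tag{10}$$
2. (Other noise distributions): *Suppose that $P_Z$ has a positive density $f$ with*
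$$\int\frac{(f(z-s)-f(z))^2}{f(z)}\,dz\le\beta s^2\quad\text{for all }|s|\le1.\tag{11}$$
*If $\ln M\ge\sqrt{\ln N}$, then $\mathcal R_{P_Z}(n,M,S,\tau)\ge c\min\{1,(\ln M/\ln N)^2\}$, where $c=c(\beta)$ and $N_0$ is absolute.*

Solving (10) for $n$ with $\tau=0$ gives (1). In particular, no fixed polynomial in $M$ is a large enough sample size for the error to vanish.

**Example 1.** Gaussian, Laplace and Cauchy densities satisfy (11) and have a finite moment of order $1/2$. Hence, when $\ln M\ge\sqrt{\ln N\ln\ln N}$, the estimator $\psi_{\rm SC}$ is rate-optimal for each of these distributions individually.

### 4.3 Finite feature spaces

When $S$ is small, features repeat and their labels can be pooled, as proposed in [11]. The following theorem (proof in Appendix B.5) describes when this helps.

**Theorem 4.** *Let $\tau=0$ and $\mathcal R=\mathcal R(n,M,S,0)$. With constants depending only on $(\alpha,\sigma)$, the following hold for all $S\ge1$:*

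1. (Upper bound): *$\mathcal R\le C\min\{1,\sqrt{S\ln M/n},\ \rho(n,M)\}$;*
2. (Lower bound): *If $n\ge N_0$ and $\ln M\ge\sqrt{\ln n}$, then $\mathcal R\ge c\min\{1,\sqrt{S\ln M/n},\ (\ln M/\ln n)^2\}$;*
3. (Uniform consistency): *For arbitrary sequences $M=M_n$ and $S=S_n$, as $n\to\infty$,*
$$\mathcal R\to0\quad\Longleftrightarrow\quad\min\Big\{\frac{S\ln M}n,\ \frac{\ln M}{\ln n}\Big\}\to0.\tag{12}$$

The two bounds match for every $S$ when $\ln M\ge\sqrt{\ln n\ln\ln n}$. In this regime, it is rate-optimal to take the better of two strategies: pool the labels of each feature, or ignore the features altogether.

## 5 Conclusion

We showed that noisy soft labels alone determine the BER under arbitrary noise with i.i.d. components. We found the minimax rate in the sample size, the number of classes and the number of outliers, and the exact condition for uniform consistency on finite feature spaces.

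These results concern fundamental limits. The constants in Definition 5 are far too large for practical use, and we report no experiments. Two questions remain open. The first is the exact rate when $S<4n^2$ and $\ln M<\sqrt{\ln n\ln\ln n}$. The second is adaptation to noise distributions that allow faster rates than the Gaussian when $M$ is small.

# Appendices

## A Related work

**BER estimation from soft labels.** For noisy binary labels, the unbiased estimator in [10] needs the Bayes-optimal class of each sample. The estimator in [11] needs repeated features instead. Ushio et al. [20] treat binary soft labels with an unknown monotone distortion, using one additional hard label per sample. Under additive noise of standard deviation $\sigma$, their bound is $O(\sigma+n^{-1/3})$, which does not vanish for fixed $\sigma$. Their approach is extended to the balanced error rate and the AUC in [21]. We do not allow a monotone distortion, but we need no hard labels and obtain a vanishing error.

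**Other direct estimators.** Estimation from hard labels is studied in [12] for finite alphabets and in [18] for smooth densities. The use of polynomial approximation and moment matching for nonsmooth functionals in Gaussian noise is due to [4, 14]. The first term in (2) is the rate in [4] for the average absolute value of bounded Gaussian means, and our lower bound for that term adapts their argument.

**Deconvolution with unknown noise.** Identification from repeated measurements goes back to [13, 15]. Gassiat et al. [8] showed that dependence between the coordinates of a signal can suffice. Building on this, [5] obtains nearly matching Wasserstein bounds of order about $1/\ln n$. Those bounds are for a fixed dimension, noise with a finite second moment, and classes of signals that satisfy a dependence condition. A logarithmic rate for fixed $M$ is therefore to be expected. Our main addition is the sharp dependence on $M$, together with outliers and weaker assumptions on the noise.

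**Approximate degree.** The square root in (1) comes from approximate inclusion–exclusion [16] and the approximate degree of OR [17]. Lemma 3 is a known dual form of that bound [2], and its proof uses the construction of [3, 19]. Lemma 1 translates into polynomials the idea of [9] of interleaving amplitude amplification with error reduction. The search that follows it is a form of noisy binary search [7]. A related quantum algorithm estimates a distribution in the maximum norm with $\tilde O(1/\varepsilon)$ queries [1].

## B Proofs and auxiliary results

### B.1 Proof of Theorem 1

All constants in this subsection are absolute. We use two classical results [6].

- *Jackson's theorem.* A $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $C\lambda/D$ of a polynomial of degree at most $D$.
- *Markov's polynomial inequality.* If $p$ has degree at most $D$ and $I$ is an interval, then $\sup_I|p'|\le2D^2|I|^{-1}\sup_I|p|$.

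For $l\ge1$, let $H_l(z)=\Pr(\mathrm{Bin}(24l,z)>12l)$. This polynomial has degree at most $24l$ and maps $[0,1]$ into itself. Hoeffding's inequality and $e^3>16$ give
$$H_l\le16^{-l}\ \text{ on }[0,\tfrac14],\qquad H_l\ge1-16^{-l}\ \text{ on }[\tfrac34,1].\tag{13}$$
Like the degree, the width is subadditive under products, and the width of a sum is at most the largest width of its terms.

**Lemma 1.** *Let $0<\gamma\le t$ and $t+\gamma\le1$. There is a symmetric polynomial $Q_{t,\gamma}:\mathcal T_M\to[0,1]$ of degree at most $C/\gamma$ and width at most $6/\sqrt t$ that is at most $1/4$ when $\max(\mathbf y)\le t$ and at least $3/4$ when $\max(\mathbf y)\ge t+\gamma$.*

*Proof.* Consider the even function on $[-1,1]$ that equals $1/8$ for $|x|\le\sqrt t$, equals $7/8$ for $|x|\ge\sqrt{t+\gamma}$, and is linear in between. It is $(2\sqrt t/\gamma)$-Lipschitz, and $\sqrt t/\gamma\ge1$. Approximate it within $1/8$ by Jackson's theorem, and write the even part of the approximant as $s(x^2)$. Then $\deg s\le C\sqrt t/\gamma$ and $0\le s\le1$ on $[0,1]$. Moreover, $s\le1/4$ on $[0,t]$ and $s\ge3/4$ on $[t+\gamma,1]$.

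For $i\ge0$, define
$$s_i(z)=\prod_{l=1}^{i+1}H_l(s(z)),\qquad u_i(\mathbf y)=\sum_{j=1}^My_js_i(y_j).$$
Each $u_i$ is symmetric, has width at most one, and has degree at most $C(i+1)^2\sqrt t/\gamma$. On $\mathcal T_M$, we have $1\ge u_0\ge u_1\ge\dots\ge0$. By (13), $s_i\le16^{-(i+1)}$ on $[0,t]$ and $s_i\ge1-\sum_{l\ge1}16^{-l}\ge1/2$ on $[t+\gamma,1]$. Hence,
$$\max(\mathbf y)\le t\ \Rightarrow\ u_i\le16^{-(i+1)},\qquad \max(\mathbf y)\ge t+\gamma\ \Rightarrow\ u_i\ge t/2.\tag{14}$$

Now define recursively
$$R_0=1,\qquad v_i=4^iu_iR_i,\qquad R_{i+1}=R_i(1-v_i).$$
We claim that $R_i,v_i\in[0,1]$ on $\mathcal T_M$. This is clear for $i=0$. If it holds for $i$, then $R_{i+1}\in[0,1]$, and $u_{i+1}\le u_i$ gives $0\le v_{i+1}\le4v_i(1-v_i)\le1$.

Let $I$ be the least integer with $4^I\ge8/t$, so that $2^I\le6/\sqrt t$. If $\max(\mathbf y)\le t$, then (14) yields
$$R_I\ge1-\sum_{i<I}v_i\ge1-\sum_{i\ge0}4^i16^{-(i+1)}=\tfrac{11}{12}.$$
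If $\max(\mathbf y)\ge t+\gamma$, then $v_I\le1$ and (14) yield $R_I\le2/(4^It)\le1/4$. Thus, $Q_{t,\gamma}=1-R_I$ takes the required values.

Finally, $R_{i+1}=R_i-4^iu_iR_i^2$. By induction, the width of $R_I$ is at most $2^I-1$, and
$$\deg R_I\le\sum_{i<I}2^{I-1-i}\deg u_i\le C2^I\sqrt t/\gamma\le C/\gamma.\qquad\square$$

*Proof of Theorem 1.* Let $\lambda_i=(2/3)^i$, and let $L$ be the least integer with $2\lambda_L\le k^{-2}$. Then $1/\lambda_L\le3k^2$. For $\mathbf y\in\mathcal T_M$, run the following random search from the interval $J_0=[0,1]$.

At step $i\in\{0,\dots,L-1\}$, write $J_i=[a,a+3\gamma]$ with $\gamma=\lambda_i/3$. With probability $H_{L-i}(Q_{a+\gamma,\gamma}(\mathbf y))$, set $J_{i+1}=[a+\gamma,a+3\gamma]$. Otherwise, set $J_{i+1}=[a,a+2\gamma]$.

Let $p_k(\mathbf y)$ be the expected left endpoint of $J_L$. Summing over the $2^L$ paths shows that $p_k$ is a symmetric polynomial, and its values on $\mathcal T_M$ lie in $[0,1]$.

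Given that $\max(\mathbf y)\in J_i$, Lemma 1 and (13) show that $\max(\mathbf y)\notin J_{i+1}$ has probability at most $16^{-(L-i)}$. If this happens, the final error is at most $\lambda_i$, since the intervals are nested. If it never happens, the error is at most $\lambda_L$. Therefore,
$$|p_k(\mathbf y)-\max(\mathbf y)|\le\lambda_L+\sum_{i<L}16^{-(L-i)}\lambda_i\le\lambda_L\sum_{j\ge0}(3/32)^j\le k^{-2}.$$
The threshold $a+\gamma$ at step $i$ is at least $\lambda_i/3$. Lemma 1 thus gives
$$\deg p_k\le C\sum_{i<L}\frac{L-i}{\lambda_i}\le\frac C{\lambda_L},\qquad \mathrm{width}(p_k)\le C\sum_{i<L}\frac{L-i}{\sqrt{\lambda_i}}\le\frac C{\sqrt{\lambda_L}}.$$
This proves the first three properties for a large enough $A$.

For the last property, fix a monomial and set all variables outside it to zero. At most $r_k$ variables remain, so the resulting polynomial is bounded by one when each of them lies in $[0,1/r_k]$. By Markov's polynomial inequality, each partial differentiation increases the supremum on this cube by a factor of at most $2r_kd_k^2\le2d_k^3$. The coefficient is at most, in absolute value, a derivative of order at most $d_k$ at the origin. This completes the proof of Theorem 1. $\square$

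### B.2 Proof of Theorem 2

*Proof.* Let $w(u)=\sup_{|s|\le u}|\varphi(s)-1|$. We first assume that
$$k\ge1,\qquad w(1/d)\le\tfrac1{12},\qquad Mw(1/q)\le\tfrac1{12},\tag{15}$$
and we show that
$$\Pr\big(|\psi_{\rm SC}-P_e|>2k^{-2}\big)\le4n^{1/4}e^{-n^{1/4}}.\tag{16}$$

*Approximation error.* For $y\in[0,1]$, the number $\sin(hy)/h$ lies in $[0,y]$ and is within $h^2/6$ of $y$. Hence, the argument of $p_k$ in (6) lies in $\mathcal T_M$, and
$$|1-\mathbb E[F(\mathbf Y)]-P_e|\le k^{-2}+h^2/6.\tag{17}$$
The polynomial $p_k$ has at most $(1+dM)^r\le(2d)^dM^r$ monomials. The Fourier coefficients of a product of sines have absolute sum at most one. Thus,
$$\sum_{\mathbf a}|b_{\mathbf a}|\le(2d)^dM^r(2d^3)^dh^{-d}\le d^{8d}M^r.\tag{18}$$

*Identification of the noise.* Let $\kappa=\mathrm{Log}\,\varphi$ on $[-1/d,1/d]$. Since $|\mathrm{Log}\,z|\le2|z-1|$ for $|z-1|\le1/2$, we have $|\kappa|\le1/6$.

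Fix $|u|\le1/d$, and let $(s,v')$ be any pair at which $\hat g$ is evaluated in (7). Then $|s|\le1/d$, $|s+v'|\le1/d$ and $|v'|\le1/(dq)$. Also, $|\bar\varphi(s)-1|\le|s|\le1/12$. All factors in (4) have modulus at most one, so (15) gives $|g(s,v')-1|\le1/4$. Moreover,
$$\mathcal L(g(s,v'))=\mathrm{Log}\,\bar\varphi(s)+\kappa(s+v')+(M-1)\kappa(v'),\tag{19}$$
because the right-hand side is a logarithm of $g(s,v')$ of modulus at most $1/2$, and is therefore the principal one.

By (19), if $\hat g$ is replaced by $g$, the $l$-th term of (7) becomes $\kappa((l+1)v)-\kappa(lv)$. The sum then equals $\kappa(u)$. Let $\Phi$ be the characteristic function of $\tilde{\mathbf Y}$. Since $|ha_j|\le1/d$ for $\mathbf a\in\Lambda$, independence gives
$$\mathbb E[F(\mathbf Y)]=\sum_{\mathbf a\in\Lambda}b_{\mathbf a}\Phi(h\mathbf a)\exp\Big(-\sum_{j:a_j\ne0}\kappa(ha_j)\Big).\tag{20}$$

*Sampling error and outliers.* The estimator uses $|\Lambda|\le(1+2dM)^r\le\Gamma_k$ values of $\hat\Phi$ and at most $4dq$ values of $\hat g$. By (5) and $q\le2N^{1/8}$, their total number is at most $(1+8d)N^{1/8}\le N^{1/4}$.

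Each value is an average of $n$ terms of modulus at most one. Before the adversary acts, Hoeffding's inequality for the real and imaginary parts bounds the probability of a deviation larger than $2N^{-3/8}$ by $4e^{-nN^{-3/4}}\le4e^{-n^{1/4}}$. The adversary moves each average by at most $2\tau/n\le2/N\le N^{-3/8}$. Thus, outside an event of probability at most $4n^{1/4}e^{-n^{1/4}}$, all these values are within $\delta:=3N^{-3/8}$ of the corresponding values of $\Phi$ and $g$.

In that case, the Lipschitz property of $\mathcal L$ gives $|\hat\kappa(ha_j)-\kappa(ha_j)|\le6q\delta$. The exponents in (8) and (20) therefore differ by at most $6rq\delta\le36rN^{-1/4}\le1/2$, and both have modulus at most $r$. Consequently, the two sums over $\Lambda$ differ by at most
$$\sum_{\mathbf a}|b_{\mathbf a}|\,e^r(\delta+6rq\delta)\overset{(a)}\le7\Gamma_kq\delta\overset{(b)}\le42N^{-1/8}\le\frac{42}{\Gamma_k},\tag{21}$$
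where (a) uses (18) and $re^r\le d^{2d}$, and (b) uses (5). Since $h^2/6+42/\Gamma_k\le k^{-2}$, and projecting onto $[0,1]$ cannot increase the error, (17) and (21) prove (16).

*Size of $k$.* For every $k\ge0$ produced by Definition 5, we have $\Gamma_{k+1}>N^{1/8}$. Hence,
$$d_{k+1}\ln d_{k+1}>\frac{\ln N}{160}\qquad\text{or}\qquad r_{k+1}\ln M>\frac{\ln N}{16}.$$
The first alternative implies $d_{k+1}\ge\ln N/(160\ln\ln N)$, as one sees by separating the cases $d_{k+1}\ge\ln N$ and $d_{k+1}<\ln N$. Under either alternative, for an absolute constant $C_1$,
$$(k+1)^{-2}\le C_1\rho(N,M).\tag{22}$$

*Properties 1 and 2.* Here $M$ is fixed and $N\to\infty$, so $k$, $d$ and $q$ tend to infinity. By the continuity of $\varphi$, (15) holds for all large $n$. The bounds in (16) are summable in $n$. The Borel–Cantelli lemma and (22) give property 1 with $C_0=8C_1$. Property 2 follows by bounded convergence.

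*Property 3.* Since $|e^{\iota x}-1|\le2|x|^\alpha$, we have $w(u)\le2(\sigma u)^\alpha$. For $k\ge1$, we also have $q\ge\Gamma_k\ge dM^k$. Therefore,
$$w(1/d)\le2(\sigma/d)^\alpha,\qquad Mw(1/q)\le2(\sigma/d)^\alpha M^{1-\alpha k}.$$
Thus, (15) holds whenever $k\ge k_0$, for a positive integer $k_0=k_0(\alpha,\sigma)$. In this case, (16) and (22) give (9). If $k<k_0$, the error is at most $1\le k_0^2C_1\rho(N,M)$ by (22). The bound in expectation follows since $4n^{1/4}e^{-n^{1/4}}\le C/\ln n\le C\rho(N,M)$.

*Property 4.* Each sample contributes to $\hat g$ through a symmetric function of its label. The same is true in (8), because the symmetry of $p_k$ makes $b_{\mathbf a}$ invariant under permutations of $\mathbf a$. This completes the proof of Theorem 2. $\square$

### B.3 Auxiliary results for the lower bounds

We begin with a version of the standard two-prior argument that accounts for features and outliers.

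**Lemma 2.** *Fix $P_Z$, positive integers $S$ and $m$, and distributions $\mu_0,\mu_1$ on $\Delta_M$. Let $G_b$ be the joint law of $m$ independently corrupted copies of one label $\mathbf Y\sim\mu_b$. Let $U_b$ be the average of $\max(\mathbf Y)$ over $S$ independent draws from $\mu_b$. Suppose that:*

*(i) with probability at least $7/8$, no value occurs more than $m$ times among $n$ uniform draws from $[S]$;*

*(ii) $\mathrm{TV}(G_0,G_1)\le1/(8N)$;*

*(iii) $\Pr(U_0\le a)\ge7/8$ and $\Pr(U_1\ge a+\eta)\ge7/8$ for some $a$ and some $\eta>0$.*

*Then $\mathcal R_{P_Z}(n,M,S',\tau)\ge\eta/8$ for all $S'\ge S$.*

*Proof.* Let $\mathbf X$ be uniform on $S$ of the features. Under hypothesis $b$, draw their $S$ soft labels independently from $\mu_b$, so that $P_e=1-U_b$.

Couple the two datasets, before the adversary acts, so that they have the same features. Given the features, the groups of labels that belong to distinct features are independent. On the event in (i), condition (ii) lets us couple each group so that it disagrees with probability at most $1/(8N)$. The expected number of disagreeing samples is then at most $n/(8N)=(\tau+1)/8$. By Markov's inequality and (i), the datasets differ in at most $\tau$ samples with probability at least $3/4$.

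Under hypothesis $0$, the adversary draws the second dataset from its conditional law given the first, and substitutes it whenever the budget allows. Under hypothesis $1$, it does nothing. The observed laws are then within $1/4$ in total variation, so the two error probabilities of any test sum to at least $3/4$.

Apply this to the test that decides $1$ when $1-\psi>a+\eta/2$. By (iii), the probabilities of $|\psi-P_e|\ge\eta/2$ under the two hypotheses sum to at least $1/2$. One of the two Bayes risks is therefore at least $\eta/8$. $\square$

**Lemma 3** (see [2, 3, 19]). *Let $\ell\ge1$ and $K=100\ell^2$. There are distributions $\pi_0,\pi_1$ of $\boldsymbol\xi\in\{0,1\}^K$ with $\pi_0(\mathbf 0)\ge24/25$ and $\pi_1(\mathbf 0)=0$, under which $\mathbb E[\prod_{l\in I}\xi_l]$ is the same for every $I\subseteq[K]$ with $|I|\le\ell$.*

*Proof.* On the $\ell+2$ nodes $\{0,1\}\cup\{100j^2:j\in[\ell]\}$, let $\theta_x=\prod_{x'\ne x}(x-x')^{-1}$. These are the weights of a divided difference, so $\sum_x\theta_xp(x)=0$ whenever $\deg p\le\ell$. The weights $\theta_0$ and $\theta_1$ have opposite signs. From $j^2\prod_{i\in[\ell]\setminus\{j\}}|j^2-i^2|=(\ell-j)!(\ell+j)!/2$, we obtain
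$$\sum_{j=1}^\ell\frac{|\theta_{100j^2}|}{|\theta_0|}=\sum_{j=1}^\ell\frac{2(\ell!)^2}{(100j^2-1)(\ell-j)!(\ell+j)!}\le\sum_{j\ge1}\frac2{99j^2}<\frac1{25}.$$
The positive and negative weights have equal total mass. Normalizing them gives two distributions on $\{0,\dots,K\}$ with the same first $\ell$ moments. One gives mass at least $24/25$ to zero, and the other gives it no mass.

Draw $x$ from either distribution, and let $\boldsymbol\xi$ be uniform among the vectors with $x$ ones. The claim follows because $\mathbb E[\prod_{l\in I}\xi_l\mid x]=\binom x{|I|}/\binom K{|I|}$ is a polynomial in $x$ of degree $|I|$. $\square$

We now turn these bits into soft labels. Assume that $\ln M\ge\sqrt{\ln N}$, and set
$$\ell=\Big\lceil\frac{4\ln(8N)}{\ln M}\Big\rceil,\qquad K=100\ell^2,\qquad B=\lfloor M/K\rfloor.$$
Then $\ell\le9\max\{1,\ln N/\ln M\}\le9\sqrt{\ln N}$. For $N$ larger than an absolute constant, it follows that
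$$2K^2\le M^{1/4},\qquad B\ge\frac M{2K}\ge3,\qquad\frac1K\ge c\min\Big\{1,\Big(\frac{\ln M}{\ln N}\Big)^2\Big\}.\tag{23}$$

Split $KB$ of the classes into $K$ blocks of size $B$, and give probability zero to the remaining classes. Fix $t\in(0,1/K]$. In an *inactive* block, every entry equals $1/(KB)$. In an *active* block, we add to these entries the vector
$$\mathbf s^J=t(\mathbf e_J-\mathbf 1/B),$$
where $J$ is uniform on $[B]$, independently across blocks. Either type of block is nonnegative and has total mass $1/K$.

Let $\mu_b$ be the law of the label in which block $l$ is active exactly when $\xi_l=1$, where $\boldsymbol\xi\sim\pi_b$. For $m$ noisy copies of one block, let $W$ be the likelihood ratio of the active state to the inactive state. Let $\chi=\mathbb E[(W-1)^2]$, with the expectation taken in the inactive state.

**Lemma 4.** *If (23) and condition (i) of Lemma 2 hold, and $\chi\le M^{1/4}/B$, then $\mathcal R_{P_Z}(n,M,S',\tau)\ge t/32$ for all $S'\ge S$.*

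*Proof.* Relative to the law in which all blocks are inactive, $G_b$ has density
$$\mathbb E_{\pi_b}\Big[\prod_{l=1}^K\big(1+\xi_l(W_l-1)\big)\Big]=\sum_{I\subseteq[K]}\mathbb E_{\pi_b}\Big[\prod_{l\in I}\xi_l\Big]\prod_{l\in I}(W_l-1).$$
Under that law, the variables $W_l-1$ are independent and centered. The products indexed by distinct sets $I$ are therefore orthogonal, and
$$4\,\mathrm{TV}(G_0,G_1)^2\overset{(a)}\le\sum_{j>\ell}\binom Kj\chi^j\le\sum_{j>\ell}\frac{(K\chi)^j}{j!}\overset{(b)}\le M^{-\ell/2}\le(8N)^{-2},$$
where (a) uses the Cauchy–Schwarz inequality and Lemma 3, and (b) uses $K\chi\le2K^2M^{-3/4}\le M^{-1/2}$. This gives condition (ii).

With $t'=t(1-1/B)$, we have $\max(\mathbf Y)=1/(KB)+t'\,\mathbb 1\{\boldsymbol\xi\ne\mathbf 0\}$. Thus, $U_1=1/(KB)+t'$ with probability one. By Markov's inequality, $U_0\le1/(KB)+t'/2$ with probability at least $23/25$. Condition (iii) holds with $\eta=t'/2\ge t/4$, and Lemma 2 gives the result. $\square$

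### B.4 Proof of Theorem 3

*Proof.* We use exactly $4n^2$ features and $m=1$. A feature repeats with probability at most $\binom n2/(4n^2)\le1/8$, so condition (i) of Lemma 2 holds.

*Part 2.* Take $t=\min\{1/K,\beta^{-1/2}\}$. For $|s|,|s'|\le1$, the Cauchy–Schwarz inequality and (11) give
$$\int\frac{f(z-s)f(z-s')}{f(z)}\,dz\le1+\beta|s||s'|.$$
Hence, for independent uniform $J,J'\in[B]$,
$$1+\chi\le\mathbb E\Big[\exp\Big(\beta\sum_{j=1}^B|s_j^J||s_j^{J'}|\Big)\Big].$$
The inner sum is at most $t^2$ if $J=J'$, and at most $3t^2/B$ otherwise. Thus,
$$\chi\le e^{3/B}-1+e/B\le9/B\le M^{1/4}/B.$$
Lemma 4 and (23) prove part 2.

*Part 1.* The middle inequality in (10) holds because $\mathcal N(0,\sigma^2)\in\mathcal Z_{\alpha,\sigma}$, and the last one follows from Theorem 2. The Gaussian density satisfies (11), so part 2 accounts for the second term of $\rho$ when $\ln M\ge\sqrt{\ln N}$. Otherwise, that term is at most $1/\ln N$ and is dominated by the first. It remains to prove the lower bound $c\ln\ln N/\ln N$ for every $M\ge2$.

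We use the following consequence of Bernstein's theorem on approximating $|x|$ [4, Lemma 1]. There is an absolute $c_0>0$ such that, for every $D\ge1$, two distributions $\nu_0,\nu_1$ of $\Theta\in[-1,1]$ have the same first $D$ moments and satisfy $\mathbb E_{\nu_1}|\Theta|-\mathbb E_{\nu_0}|\Theta|\ge c_0/D$.

Take $D=\lceil4\ln N/\ln\ln N\rceil$, and let $\mu_b$ be the law of $(\frac{1+\Theta}2,\frac{1-\Theta}2,0,\dots,0)$ with $\Theta\sim\nu_b$. The statistic $\tilde Y_1-\tilde Y_2$ is sufficient, and it equals $\Theta$ plus Gaussian noise of variance $\varsigma^2=2\sigma^2$. Its density relative to $\mathcal N(0,\varsigma^2)$ is
$$\sum_{j\ge0}\frac{\mathbb E_{\nu_b}[\Theta^j]}{\varsigma^jj!}\,\mathrm{He}_j(z/\varsigma),$$
where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. Therefore,
$$\mathrm{TV}(G_0,G_1)^2\le\sum_{j>D}\frac1{\varsigma^{2j}j!}\le e^{1/\varsigma^2}\Big(\frac e{\varsigma^2D}\Big)^D=N^{-4+o(1)},$$
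which gives condition (ii) for $N\ge N_0$.

Since $\max(\mathbf Y)=(1+|\Theta|)/2$, we have $\mathbb E[U_1]-\mathbb E[U_0]\ge c_0/(2D)$. Each $U_b$ has standard deviation at most $1/n$. By Chebyshev's inequality, condition (iii) holds with $\eta=c_0/(2D)-6/n$, which is at least $c_0/(4D)$ for $N\ge N_0$. Lemma 2 completes the proof of Theorem 3. $\square$

### B.5 Proof of Theorem 4

*Proof. Upper bound.* In view of Theorem 2, it suffices to attain the error $C\sqrt{S\ln M/n}$. We pool the labels of each feature as in [11], but we average a bounded transform of them to handle heavy tails.

Let $u=\min\{1/8,16^{-1/\alpha}/\sigma\}$, so that $|\varphi(u)-1|\le1/8$. Condition on the features. For a feature $\mathbf x$ that occurs $n_{\mathbf x}\ge1$ times, define
$$T_j=\frac1{n_{\mathbf x}}\sum_{i:\mathbf x_i=\mathbf x}e^{\iota u(\tilde{\mathbf y}_i)_j},\qquad\zeta_j=\frac{\mathrm{Im}\,\mathcal L(T_j)}u,\qquad V(\mathbf x)=\max_j\zeta_j-\frac1M\sum_{j=1}^M\zeta_j+\frac1M.$$
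We have $\mathbb E[T_j]=e^{\iota uy_j(\mathbf x)}\varphi(u)$, which is within $1/4$ of one, and
$$\mathrm{Im}\,\mathcal L(\mathbb E[T_j])=uy_j(\mathbf x)+\mathrm{Im}\,\mathrm{Log}\,\varphi(u).$$
The last term does not depend on $j$, and $\sum_jy_j(\mathbf x)=1$. Hence, replacing every $T_j$ by its mean turns $V(\mathbf x)$ into $\max(\mathbf y(\mathbf x))$. It follows that
$$\mathbb E|V(\mathbf x)-\max(\mathbf y(\mathbf x))|\overset{(a)}\le\frac4u\,\mathbb E\Big[\max_j|T_j-\mathbb E[T_j]|\Big]\overset{(b)}\le C\sqrt{\frac{\ln M}{n_{\mathbf x}}},$$
where (a) uses the Lipschitz property of $\mathcal L$, and (b) uses Hoeffding's inequality with a union bound over $j$.

The average of $\max(\mathbf y(\mathbf x_i))$ over the sample has mean $1-P_e$ and standard deviation at most $1/(2\sqrt n)$. Thus, the estimator $1-\frac1n\sum_{\mathbf x}n_{\mathbf x}V(\mathbf x)$ has expected error at most
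$$\frac1{2\sqrt n}+\frac{C\sqrt{\ln M}}n\,\mathbb E\Big[\sum_{\mathbf x}\sqrt{n_{\mathbf x}}\Big]\le C\sqrt{\frac{S\ln M}n}.$$

*Lower bound.* Let $P_Z=\mathcal N(0,\sigma^2)$, and use $S_0=\min\{S,n^2\}$ features. Set
$$m=\lceil6n/S_0+\log_2(8n^2)\rceil\le C(n/S+\ln n).$$
A given feature occurs at least $m$ times with probability at most $(en/(mS_0))^m\le2^{-m}\le1/(8n^2)$. A union bound gives condition (i) of Lemma 2.

Take $t=\min\{1/K,\sigma\sqrt{\ln M/(4m)}\}$. Since $\langle\mathbf s^J,\mathbf s^{J'}\rangle=t^2(\mathbb 1\{J=J'\}-1/B)$, we have
$$1+\chi=\mathbb E\Big[\exp\big(m\langle\mathbf s^J,\mathbf s^{J'}\rangle/\sigma^2\big)\Big]\le1+\frac{e^{mt^2/\sigma^2}}B\le1+\frac{M^{1/4}}B.$$
Lemma 4 and (23) now give
$$\mathcal R\ge c\min\Big\{1,\Big(\frac{\ln M}{\ln n}\Big)^2,\sqrt{\frac{S\ln M}n},\sqrt{\frac{\ln M}{\ln n}}\Big\}.$$
The last entry can be omitted, because $\min\{1,x^2\}\le\sqrt x$ for all $x>0$.

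*Uniform consistency.* If the minimum in (12) tends to zero, so does the upper bound. Otherwise, the minimum is at least some $\delta>0$ along a subsequence. Along it, $\ln M\ge\delta\ln n\ge\sqrt{\ln n}$ for all large $n$, and the lower bound keeps $\mathcal R$ away from zero. This completes the proof of Theorem 4. $\square$
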